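# A Bits–Samples–Error Trade-off for Interactive Time-Delay Estimation with Noisy White Gaussian Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Extremum encoding finds the delay between two sensors with very few bits, but its decoder scans all $M$ possible delays. We ask how much of this work can be avoided, for white Gaussian signals, equiprobable delays and a fixed finite signal-to-noise ratio (SNR). Suppose that sensor $i$ sends $k_i$ bits and adaptively reads $q_i$ samples, over any number of rounds. We prove that the error probability satisfies $\ln(1/\epsilon)=O\big(1+(k_1q_2+k_2q_1)\ln M/M\big)$. Hence, with $O(\log M)$ bits, some sensor must read $\Omega(M/\log^2M)$ samples, although about $\sqrt M$ suffice without noise. For one-way schemes that must work over an interval of SNRs, we remove the logarithm. With $k$ bits and $q\le M$ decoder samples, the optimum is $\ln(1/\epsilon)=\Theta(kq/M)$, provided that $k/\ln M$, $q/\ln M$ and $kq/M$ exceed a constant. Variants of extremum encoding attain this order.

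## 1. Introduction

A small sensor that takes part in time-delay estimation (TDE) pays both for the bits it transmits and for the samples it processes. Weiss, Kochman and Wornell [1], building on [2], proposed a scheme that is very economical in bits. One sensor sends the $k$-bit position of its largest sample, and the other looks for a peak near that position. At correlation $\rho$, the error of this maximum-index estimator (MIE) has exponent $\rho^2/(2-\rho^2)$ per bit, and the scheme needs no knowledge of $\rho$. A second merit claimed in [1] is low complexity, since the decoder makes a single pass over the $M$ candidate delays. Later versions for baseband signals and for detection [3–5] keep this full scan.

There are reasons to hope for much less work. A processor that sees both signals can find a noisy shift in sublinear time [6]. Without noise, two separate sensors need only $\log_2M+O(1)$ bits and $\tilde O(\sqrt M)$ samples each [7, Claim 6.16]. They follow data-dependent walks that eventually merge, as in Pollard's kangaroo method [8]. One might expect a conversation between the sensors to make such walks tolerate noise.

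The lower bounds known to us do not exclude this. In the closely related discrete-logarithm problem, with $k$ bits of advice and $q$ adaptive queries, the optimal trade-off is $kq^2\approx M$ [9]. The stronger bound of Dinur, Keller and Marmor [10], in which $kq/M$ appears, is for non-adaptive queries. The converses for distributed inference of correlations [11, 12] count bits, and the centralized bound of order $\sqrt M$ (see [6]) counts only samples.

### 1.1 Contributions

All results concern the white Gaussian model of [1] at finite SNR.

- *A converse for interactive protocols:* We bound the error of every protocol from below in terms of $(k_1q_2+k_2q_1)/M$, even if the SNR is known. With $O(\log M)$ bits, adaptivity and interaction together reduce the scan of the MIE by at most a factor $O(\log^2M)$.
- *The order of the one-way error exponent:* For schemes that must work over an interval of SNRs, a decoder that reads $q$ samples achieves an exponent per bit of order $q/M$, and no more. This holds for $q$ between a constant multiple of $\ln M$ and $M$.

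The proofs borrow the revealment and degree-by-degree orthogonality of Schramm and Steif [13], and the resampling of queried coordinates in [14]. They also use Talagrand's transport inequality [15], which was applied to distributed testing in [12]. The new steps are an analytic continuation in the correlation coefficient, and a change of measure that acts on both adaptive sensors at once.

## 2. Problem Formulation

Sensor 1 has random access to $x[n]$, and sensor 2 to
$$y[n]=\rho\,x[n-d]+\bar\rho\,z[n],\qquad \bar\rho=\sqrt{1-\rho^2},\tag{1}$$
where

- $x[n]$ and $z[n]$ are independent iid $\mathcal N(0,1)$ sequences;
- $d$ is independent of them and uniform on $\mathcal D=\{-d_m,\dots,d_m\}$, with $M=2d_m+1\ge3$; and
- $0<\rho<1$ and $\mathsf{SNR}=\rho^2/(1-\rho^2)$.

In a *protocol*, the sensors exchange bits. The bits sent so far determine who speaks next and when the exchange ends. At any time, a sensor may read a sample from a finite but arbitrarily long window. Its choices are measurable functions of its earlier readings and of the bits exchanged. On every input, sensor $i$ sends at most $k_i$ bits and reads at most $q_i\ge1$ samples. Finally, sensor 2 outputs $\hat d\in\mathcal D$, and $\epsilon=\mathbb P(\hat d\ne d)$.

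A *one-way $(k,q)$ scheme* has $k_1=k\ge1$, $k_2=0$ and $q_2=q$, with no restriction on $q_1$. The MIE is a one-way $(k,M)$ scheme.

We take protocols to be deterministic. A random seed can be fixed in the proof of Theorem 1, and averaged together with the message in the proof of Theorem 2. Throughout, $\gamma$ is the standard Gaussian measure of the relevant dimension.

## 3. Compression-Estimation Schemes That Read Few Samples

Our schemes use only a lower bound $\rho_1\le\rho$. Fix positive integers $R$, $w$ and $L$, with $L$ a multiple of $w$, and put $g=\lceil d_m/R\rceil$ and $T=2R+L$. Every delay can be written as $u+gv$, with *residue* $0\le u<g$ and $|v|\le R$. *Comb* $i$ consists of the $T$ samples $x[g(iT+t)]$, $-R\le t<R+L$. Distinct combs are disjoint.

**Comb Extremum Encoding:** The encoder sends the index $j$ of the comb with the largest sum among combs $1,\dots,4^T$. It also sends the signs of comb $0$. This takes $3T$ bits.

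**Screening:** For each residue $u'$, the decoder reads $y[u'+g(jT+t)]$, $0\le t<L$, in batches of $w$. It drops $u'$ after any batch at which the average of its readings so far is below $\rho_1/2$.

**Matching:** For the surviving residue $u'$, the decoder outputs the delay $u'+gv'\in\mathcal D$ that satisfies
$$\sum_{t=0}^{L-1}\operatorname{sign}y[u'+gt]\;\operatorname{sign}x[g(t-v')]\ \ge\ \rho_1L/\pi .\tag{2}$$
If either step fails to give a unique answer, or the read budget runs out, it outputs $0$.

The *sign scheme* sends only the signs and tests (2) for all delays. This is the familiar baby-step giant-step arrangement [16].

### 3.1 Interpretation

The MIE spends its message on one large sample, which a decoder that skips samples is likely to miss. A comb spreads the same evidence over the delay range. Roughly, a decoder that reads $q$ samples then collects a fraction $q/M$ of it. The converses show that adaptive reading cannot collect much more.

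### 3.2 Computational Complexity

The comb encoder reads $(4^T+1)T\le2^{3T}$ samples, no more than an MIE with the same message length. The decoder uses $O(q+RL)$ operations. Fix $\rho_1$ and a target error, and let $k$ be a large constant times $\ln M$. The parameters of Section 4.2 then give $O(M/\log M)$ decoder operations, compared with order $M$ for the MIE.

## 4. Performance Analysis

Our main result allows any number of rounds, and the protocol may depend on $\rho$.

**Theorem 1 (Interactive converse).** *For each $\rho\in(0,1)$ there is a constant $C_\rho$ such that every protocol satisfies*
$$\epsilon\ \ge\ \Big(1-\frac2M\Big)e^{-5(\omega+\sqrt\omega)},\qquad \omega=C_\rho\,\frac{(k_1q_2+k_2q_1)\ln M}{M}.\tag{3}$$

In [1] the noise levels are unknown. Under this assumption the logarithm disappears for one-way schemes.

**Theorem 2 (One-way converse, unknown SNR).** *For $0<\rho_1<\rho_2<1$ there is a constant $C=C(\rho_1,\rho_2)$ with the following property. If a one-way $(k,q)$ scheme has error at most $\epsilon$ for every $\rho\in[\rho_1,\rho_2]$, then $\epsilon\ge e^{-Ckq/M}$.*

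**Theorem 3 (Achievability).** *Let $\rho_1\in(0,1)$, $q\le M$ and $\min(k,q)\ge360\rho_1^{-2}\ln M$.*

*(a) There is a one-way $(k,q)$ scheme with $\epsilon\le6\exp\big(-\rho_1^2kq/(6000M)\big)$ for all $\rho\ge\rho_1$.*

*(b) If $k\le M$, there is one whose encoder reads at most $k$ samples, with $\epsilon\le M\exp\big(-\rho_1^2kq/(300M)\big)$ for all $\rho\ge\rho_1$.*

**Corollary 1 (Limits of interaction).** *Fix $\rho\in(0,1)$. Let $\epsilon_{\rm int}$ be the infimum of the error over protocols that exchange at most $k$ bits and read at most $q$ samples per sensor. If $M\to\infty$ and $kq=o(M/\ln M)$, then $\epsilon_{\rm int}\to1$. If $360\rho^{-2}\ln M\le k\le q\le M$, then*
$$\frac{\rho^2}{300}\,\frac{kq}{M}-\ln M\ \le\ \ln\frac1{\epsilon_{\rm int}}\ \le\ 4+8C_\rho\,\frac{kq}{M}\ln M .$$

**Corollary 2 (Error exponent).** *Fix $0<\rho_1<\rho_2<1$ and assume the conditions of Theorem 3. Let $\epsilon^*$ be the infimum, over one-way $(k,q)$ schemes, of the worst error on $[\rho_1,\rho_2]$. Then*
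$$\frac{\rho_1^2}{6000}\,\frac{kq}M-\ln6\ \le\ \ln\frac1{\epsilon^*}\ \le\ C\,\frac{kq}M .$$
*In particular, as $k\to\infty$, the optimal exponent per bit lies between two constant multiples of $q/M$.*

**Proof of the corollaries.** Corollary 1 follows from Theorem 3(b) and (3), using $k_1q_2+k_2q_1\le kq$ and $\sqrt\omega\le(1+\omega)/2$. Corollary 2 combines Theorems 2 and 3(a). ∎

The signs of $x$ and $y$ are uniform bits related by a shift and a binary symmetric channel with crossover probability $\arccos(\rho)/\pi$. Theorem 1 therefore also applies to binary shift finding at any fixed noise rate in $(0,\frac12)$. In particular, the performance of [7] cannot survive such noise.

### 4.1 Proofs of Theorems 1 and 2

By padding, we may assume that each sensor reads exactly its allowed number of distinct samples.

A *reader* is a rule that reads $y$ at $q$ distinct positions $n_1,\dots,n_q$, each determined by the earlier readings. Its *view* consists of $d$ and the readings. Put
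$$Q=\{n_1-d,\dots,n_q-d\},\qquad \delta=q/M .$$
Under (1), the readings are iid $\mathcal N(0,1)$ and independent of $d$. So the law of the view does not depend on $\rho$, and
$$\mathbb P(n\in Q)\le\delta\quad\text{for every }n.\tag{4}$$

We restrict $x$ and the aligned signal $Y=(y[n+d])_n$ to a finite index set containing every relevant position. For a measurable set $A$ with $\gamma(A)>0$, let $\mathbb P_{\rho,A}$ denote probability at correlation $\rho$ given $x\in A$, and put $H(A)=\ln(1/\gamma(A))$.

We state three lemmas, and then prove them.

**Lemma 1.** *Fix a reader, such a set $A$, and $\theta\in(0,1)$. Put $c_\theta=\frac{\theta}{2(1-\theta)}\ln\frac1{1-\theta}$. For each event $E$ determined by the view, there is an analytic function $F_E$ on the open unit disc, additive in $E$, with $|F_E|\le1$. With $p=\mathbb P(E)$, it satisfies*
$$0\le F_E(r)\le\sqrt{p\,\mathbb P_{\theta r,A}(E)}\qquad(0\le r<1),\tag{5}$$
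$$F_E(0)\ge p\,e^{-c_\theta\delta H(A)/p}\qquad(\text{if }p>0).\tag{6}$$

**Lemma 2.** *Let $\theta=\sqrt\rho$, $\kappa=2c_\theta\frac{1+\theta}{1-\theta}$ and $\Gamma=(4+6\kappa)\ln M$. For any reader, with probability at least $1-M^{-2}$ over $x$,*
$$\max_n\ \mathbb P(n\in Q\mid x)\le\Gamma\delta .$$

**Lemma 3 (after Talagrand [15]).** *Let $A\subset\mathbb R^q$ have $\gamma(A)>0$. There is a measurable map $\Theta$, one-to-one on a set of full measure, that carries $\gamma$ to $\gamma(\cdot\mid A)$. Its $t$-th coordinate depends only on the first $t$ coordinates of its argument, and $\mathbb E\|\Theta(\xi)-\xi\|^2\le2H(A)$ for $\xi\sim\gamma$.*

*Proof of Lemma 1:* We first smooth $A$. Put $s=\sqrt\theta$ and $\bar s=\sqrt{1-\theta}$. With $Z\sim\gamma$, define
$$f(v)=\mathbb P(sv+\bar sZ\in A),\qquad \psi=\sqrt{f/\gamma(A)} .$$
Then $\psi$ is smooth and bounded, and has norm $1$ in $L^2(\gamma)$.

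For an event $B$ and $\mu=\mathbb E[Z\mid B]$, Jensen's inequality gives
$$e^{\|\mu\|^2}\le\mathbb E[e^{\langle\mu,Z\rangle}\mid B]\le e^{\|\mu\|^2/2}/\mathbb P(B).$$
Since $\nabla f(v)=(s/\bar s)\,\mathbb E[Z\,1\{sv+\bar sZ\in A\}]$, it follows that $\|\nabla f\|^2\le\frac{2\theta}{1-\theta}f^2\ln\frac1f$. Expand $\psi=\sum_\alpha\hat\psi_\alpha h_\alpha$ in orthonormal Hermite polynomials, and write $|\alpha|=\sum_n\alpha_n$. Concavity of $t\ln(1/t)$ and $\int f\,d\gamma=\gamma(A)$ give the standard estimate
$$\sum_\alpha|\alpha|\,\hat\psi_\alpha^2=\int\|\nabla\psi\|^2d\gamma\le\frac{\theta}{2(1-\theta)}H(A).\tag{7}$$

Next we define $F_E$. Let $Y,Z_1,Z_2,V,W'\sim\gamma$ be independent of each other and of $d$, and run the reader with aligned signal $Y$. For $r\in[0,1]$ put $W=rY+\sqrt{1-r^2}\,Z_1$. Let $W^*$ equal $W$ on $Q$ and $W'$ off $Q$. Given the view and the values of $W$ on $Q$, the other coordinates of $W$ are iid $\mathcal N(0,1)$. Hence $(\text{view},W^*,V)$ has the same law as $(\text{view},W,V)$.

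With $\Psi(w,v)=\psi(sw+\bar sv)$, set
$$F_E(r)=\mathbb E\big[1_E\,\Psi(W',V)\,\Psi(W^*,V)\big].$$
This is nonnegative and additive in $E$. The vector $s(sW+\bar sV)+\bar sZ_2$ is standard Gaussian and has correlation $\theta r$ with $Y$ in each coordinate. Letting it play the role of $x$ gives
$$\mathbb E[1_E\Psi(W^*,V)^2]=\mathbb E[1_E\Psi(W,V)^2]=\mathbb P_{\theta r,A}(E).$$
Also $\mathbb E[1_E\Psi(W',V)^2]=p$. The Cauchy–Schwarz inequality gives (5).

To continue $F_E$ analytically, consider the bilinear form
$$b_r(\phi,\chi)=\mathbb E[1_E\,\phi(W',V)\chi(W^*,V)]$$
on complex $L^2(\gamma\otimes\gamma)$. It satisfies $|b_r(\phi,\chi)|\le\|\phi\|\,\|\chi\|$. Take $\phi=h_\alpha(w)\phi_0(v)$ and $\chi=h_\beta(w)\chi_0(v)$. Conditioning on $(d,Y)$, and using $\mathbb E[h_l(W_n)\mid Y]=r^lh_l(Y_n)$, we get
$$b_r(\phi,\chi)=\mathbb E[\phi_0(V)\chi_0(V)]\ \mathbb E\Big[1_E\,1\{\alpha=0\text{ on }Q,\ \alpha=\beta\text{ off }Q\}\prod_{n\in Q}r^{\beta_n}h_{\beta_n}(Y_n)\Big].$$
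Whenever the indicator is nonzero, the total power of $r$ is $|\beta|-|\alpha|$, regardless of $Q$.

Let $\Psi_j$ be the part of $\Psi$ of Hermite degree $j$ in $w$. Then $b_r(\Psi_i,\Psi_j)$ vanishes for $i>j$, and equals $r^{j-i}b_1(\Psi_i,\Psi_j)$ for $i\le j$. Consider the polynomials
$$F^{(J)}(\zeta)=\sum_{0\le i\le j\le J}\zeta^{j-i}\,b_1(\Psi_i,\Psi_j).$$
On $|\zeta|=1$ we have $F^{(J)}(\zeta)=b_1\big(\sum_{i\le J}\zeta^{-i}\Psi_i,\sum_{j\le J}\zeta^j\Psi_j\big)$, which has modulus at most $1$. By the maximum principle, the same bound holds in the disc. For $r\in[0,1)$,
$$F^{(J)}(r)=b_r\Big(\sum_{i\le J}\Psi_i,\sum_{j\le J}\Psi_j\Big)\longrightarrow F_E(r).$$
Vitali's convergence theorem gives the analytic extension, with $|F_E|\le1$.

Finally, let $r=0$. Given $(d,Y)$, the vectors $sW'+\bar sV$ and $sW^*+\bar sV$ are standard Gaussian. They agree off $Q$ and have correlation $1-\theta$ on $Q$. Therefore
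$$F_E(0)=\sum_\alpha\hat\psi_\alpha^2\ \mathbb E\Big[1_E\,(1-\theta)^{\sum_{n\in Q}\alpha_n}\Big].$$
By (4), $\mathbb E[\sum_{n\in Q}\alpha_n\mid E]\le\delta|\alpha|/p$. Jensen's inequality for the probability measure $\hat\psi_\alpha^2\otimes\mathbb P(\cdot\mid E)$, together with (7), gives (6). ∎

*Proof of Lemma 2:* For any $A$ and $E$, put $p=\mathbb P(E)$, $p'=\mathbb P_{\rho,A}(E)$ and $F=F_E+F_{E^c}$. This is the function that Lemma 1 assigns to the sure event, so $1-\operatorname{Re}F$ is nonnegative and harmonic. We have
$$(\sqrt{p'}-\sqrt p)^2\le2-2\sqrt{pp'}-2\sqrt{(1-p)(1-p')}\le2\big(1-F(\theta)\big)$$
by (5) with $r=\theta$. Harnack's inequality and then (6) give
$$(\sqrt{p'}-\sqrt p)^2\le2\,\frac{1+\theta}{1-\theta}\,\big(1-F(0)\big)\le\kappa\,\delta H(A).\tag{8}$$

The numbers $\mathbb P(n\in Q)$ are at most $\delta$ and sum to $M\delta$. Collect the positions into groups, closing a group as soon as its sum exceeds $\delta$. This produces at most $M$ groups, each with sum at most $2\delta$.

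For one group, let $E$ be the event that $Q$ meets it, and let $A=\{x:\mathbb P(E\mid x)>\Gamma\delta\}$. If $\gamma(A)>0$, then (8) gives
$$\Gamma\delta<p'\le2p+2\kappa\delta H(A)\le4\delta+2\kappa\delta H(A).$$
Since $\ln M>1$, this forces $H(A)>3\ln M$, that is, $\gamma(A)<M^{-3}$. A union bound over the groups completes the proof. ∎

*Proof of Lemma 3:* Take the Knothe–Rosenblatt map. Given the earlier output coordinates, its $t$-th coordinate is the increasing map $\tau$ that carries $\mathcal N(0,1)$ to the corresponding conditional law $\mu_t$ of $\gamma(\cdot\mid A)$. This map is strictly increasing because $\mu_t$ has no atoms. The one-dimensional inequality of [15] states that
$$\mathbb E(\tau(\xi_t)-\xi_t)^2\le2D\big(\mu_t\,\|\,\mathcal N(0,1)\big).$$
By the chain rule, the expected divergences sum to $D(\gamma(\cdot\mid A)\,\|\,\gamma)=H(A)$. ∎

*Proof of Theorem 1:* We construct an auxiliary experiment in which sensor 2 learns nothing about $d$, and then bound its likelihood ratio with respect to the true one.

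**The true law.** Fix a possible transcript $\pi$. Each sensor defines a reader of its own signal by acting as though the other sensor sends the bits in $\pi$. If one of its own bits disagrees with $\pi$, it completes its reads at arbitrary fresh positions.

Let $a\in\mathbb R^{q_1}$ and $b\in\mathbb R^{q_2}$ be the readings of sensors 1 and 2, taken at positions $n_t$ and $n'_i$. Let $A_\pi$ and $B_\pi$ be the sets of readings for which the respective sensor agrees with $\pi$. The transcript is $\pi$ exactly when $a\in A_\pi$ and $b\in B_\pi$. The estimate $\hat d$ is a function of $(\pi,b)$.

If $x$ and $y$ were independent, $\pi$ would have probability $\nu(\pi)=\gamma(A_\pi)\gamma(B_\pi)$. Given $y$, at most $2^{k_1}$ transcripts could then occur, with conditional probabilities $\gamma(A_\pi)$. Bounding their entropy, and arguing symmetrically, gives
$$\sum_\pi\nu(\pi)H(A_\pi)\le k_1\ln2,\qquad\sum_\pi\nu(\pi)H(B_\pi)\le k_2\ln2 .\tag{9}$$

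The density of a $\rho$-correlated standard Gaussian pair, relative to an independent pair, is
$$K(u,v)=\frac1{\bar\rho}\exp\Big(-\frac{\rho^2u^2-2\rho uv+\rho^2v^2}{2(1-\rho^2)}\Big).$$
Let $O=\{(t,i):n_t=n'_i-d\}$ be the set of aligned pairs of reads. It is a function of $(\pi,d,a,b)$. Given $d$, the true density of $(\pi,a,b)$, relative to counting measure and $\gamma\otimes\gamma$, is
$$1_{A_\pi}(a)\,1_{B_\pi}(b)\prod_{(t,i)\in O}K(a_t,b_i).\tag{10}$$
Indeed, the samples at any fixed sequences of positions have the product density shown, and their values determine whether those are the positions read. In particular, transcripts with $\nu(\pi)=0$ can be ignored.

**The auxiliary experiment.** Draw $\pi\sim\nu$ independently of $(d,x,y)$, which follow (1). Sensor 1 runs its reader for $\pi$, with one change. Before choosing the next position, it replaces the raw reading $\xi_t=x[n_t]$ by $a_t=\Theta_t(\xi_1,\dots,\xi_t)$, where $\Theta$ is the map of Lemma 3 for $A_\pi$. Sensor 2 likewise replaces $\eta_i=y[n'_i]$ by $b_i$, using the map for $B_\pi$. From now on, $\mathbb P$ and $\mathbb E$ refer to this experiment.

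Since the maps are triangular, each modified rule is again a reader of the raw signal. Given $(\pi,d)$, each of $\xi$ and $\eta$ therefore has law $\gamma$. So $(\pi,b)$ is independent of $d$, and $\mathbb P(\hat d\ne d)=1-1/M$. By Lemma 3 and (9), the displacements $U=a-\xi$ and $U'=b-\eta$ satisfy
$$\mathbb E\|U\|^2\le2k_1\ln2,\qquad\mathbb E\|U'\|^2\le2k_2\ln2 .\tag{11}$$

Given $(\pi,d)$, the argument for (10) shows that $(\xi,\eta)$ has density $\prod_OK(\xi_t,\eta_i)$, with the same set $O=O(\pi,d,a,b)$. The maps are one-to-one, so this is also the density of $(a,b)$ relative to $\gamma(\cdot\mid A_\pi)\otimes\gamma(\cdot\mid B_\pi)$. Multiplying by $\nu(\pi)$ cancels the two normalizations. Comparing with (10), the true error probability is
$$\epsilon=\mathbb E\big[e^{-S}\,1\{\hat d\ne d\}\big],\qquad S=\sum_{(t,i)\in O}\ln\frac{K(\xi_t,\eta_i)}{K(a_t,b_i)} .\tag{12}$$

**Bounding the likelihood ratio.** Expand the quadratic form in $K$ and use $-2U_tU'_i\le U_t^2+(U'_i)^2$. This gives $S\le S_1+S_2$, where
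$$S_1=\sum_{(t,i)\in O}\Big[\frac{\rho\,U_t^2}{2(1-\rho)}-\frac{\rho\,U_t(\eta_i-\rho\xi_t)}{1-\rho^2}\Big],\qquad S_2=\sum_{(t,i)\in O}\Big[\frac{\rho\,(U'_i)^2}{2(1-\rho)}-\frac{\rho\,U'_i(\xi_t-\rho\eta_i)}{1-\rho^2}\Big].$$

Condition on $(\pi,x)$, which fixes $U$ and the positions $n_t$. Put $U[n]=U_t$ if $n=n_t$, and $U[n]=0$ if sensor 1 does not read position $n$. For an aligned pair, $\eta_i-\rho\xi_t=\bar\rho\,z[n'_i]$. Thus
$$S_1=\frac{\rho\,\Sigma_1}{2(1-\rho)}-\sqrt{\mathsf{SNR}}\,\sum_iU[n'_i-d]\,z[n'_i],\qquad\Sigma_1=\sum_iU[n'_i-d]^2 .$$
Given also $d$, each position $n'_i$ is determined by the noise samples at the earlier positions. The sum involving $z$ is therefore a martingale. Its second moment given $(\pi,x)$ equals
$$\mathbb E[\Sigma_1\mid\pi,x]=\sum_nU[n]^2\;\mathbb P(n\in Q\mid\pi,x),$$
where $Q$ belongs to the modified reader of sensor 2.

Let $G_1$ be the event, determined by $(\pi,x)$, that the conclusion of Lemma 2 holds for this reader. By (11),
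$$\mathbb E[\Sigma_1 1_{G_1}]\le v_1:=2\ln2\cdot\Gamma k_1q_2/M .$$
Since $\rho/(2(1-\rho))\le1+\mathsf{SNR}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[|S_1|\,1_{G_1}\big]\le(1+\mathsf{SNR})v_1+\sqrt{\mathsf{SNR}\,v_1}.$$

Model (1) is symmetric: $x[n]=\rho y[n+d]+\bar\rho z'[n]$, where $y$, $z'$ and $d$ are independent and $z'$ is iid $\mathcal N(0,1)$. Conditioning on $(\pi,y)$ therefore gives the same bound for $S_2$, with an event $G_2$ and $v_2=2\ln2\cdot\Gamma k_2q_1/M$.

Set $C_\rho=(1+\mathsf{SNR})(4+6\kappa)$ and $G=G_1\cap G_2\cap\{\hat d\ne d\}$. Then
$$\mathbb E\big[(|S_1|+|S_2|)1_G\big]\le2\omega\ln2+\sqrt{4\omega\ln2}\le\tfrac53(\omega+\sqrt\omega),$$
$$\mathbb P(G)\ge1-\frac1M-\frac2{M^2}\ge1-\frac2M\ge\frac13 .$$
Restrict (12) to $G$ and apply Jensen's inequality conditionally on $G$. This yields (3). ∎

*Proof of Theorem 2:* Put $\theta=\sqrt{\rho_2}$ and $I=[\rho_1/\theta,\theta]\subset(0,1)$. Let $A_m$ be the set of inputs encoded as message $m$, and ignore messages of probability zero. For fixed $m$ the decoder is a reader. Its error event has unconditional probability $p=1-1/M\ge2/3$.

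Let $F_m$ be the function of Lemma 1 for this reader, this event and $A_m$. Put $F=\sum_m\gamma(A_m)F_m$. Then $F$ is analytic and $|F|\le1$. By (5) and concavity of the square root, $|F|\le\sqrt\epsilon$ on $I$. The message has entropy at most $k\ln2$, so (6) and Jensen's inequality give
$$F(0)\ge p\,e^{-c_\theta\delta k\ln2/p}.$$

We use the two-constants theorem [17, Sec. 4.3]. If an analytic function is bounded in modulus by $1$ on the disc and by $t\le1$ on $I$, then its modulus at $0$ is at most $t^h$. Here $h>0$ is the harmonic measure of $I$, seen from $0$, in the disc slit along $I$. It depends only on $\rho_1$ and $\rho_2$.

Hence $F(0)\le\epsilon^{h/2}$. Since $\ln(1/p)\le3/(2M)$ and $kq\ge1$,
$$\ln\frac1\epsilon\le\frac{3(1+c_\theta)}{h}\cdot\frac{kq}M .\qquad∎$$

### 4.2 Proof of Theorem 3

We use the bound $\mathbb P(\mathcal N(0,1)\ge t)\ge e^{-t^2-2}$ for $t\ge0$, obtained by integrating the density over $[t,t+1]$.

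**The matching test.** Condition on $d$. For the true delay, the terms of (2) are iid signs with mean $\frac2\pi\arcsin\rho\ge2\rho_1/\pi$.

For a wrong delay $d'$, the terms have the form $\operatorname{sign}y[n+d']\operatorname{sign}x[n]$. Order them by decreasing $n$ if $d'>d$, and by increasing $n$ otherwise. Then $x[n]$ enters neither the earlier terms nor $y[n+d']$, so the terms are iid uniform signs. By Hoeffding's inequality and $2\pi^2<20$, the true delay is the only one that passes (2), except with probability at most
$$M e^{-\rho_1^2L/20}.\tag{13}$$

When $k\le M$, we take $R=\lfloor k/12\rfloor$. Since $k\ge360$, we have $R\ge k/13$, and so $g\le7.5M/k$.

**Part (b).** The claim is trivial if $kq<15M$. Otherwise, use the sign scheme with $L=\lceil kq/(15M)\rceil$. The encoder reads and sends $2R+L\le k$ signs, and the decoder reads $gL\le q$ samples. Now apply (13).

**Part (a) for $k\le M$.** Put $\lambda=\rho_1^2kq/(360M)$ and $\beta=e^{-\lambda}$. We show that $\epsilon\le6\beta$, and may assume $\beta\le1/6$.

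Take $w=\lceil8\lambda/\rho_1^2\rceil\le kq/(40M)$. Let $L$ be the least multiple of $w$ that is at least $20(\lambda+\ln M)/\rho_1^2$. Both $\lambda/\rho_1^2$ and $\ln M/\rho_1^2$ are at most $\min(k,q)/360$, so $L\le\min(k,q)/7$. It follows that $3T\le k$ and $2gw+2L\le q$.

The largest comb sum is below $T$ with probability at most $\exp(-4^Te^{-T-2})$. This is at most $e^{-T}\le\beta$, because $T\ge\max(60,\lambda)$.

Condition on $d$ and on all comb sums, with the largest at least $T$. Any $\ell$ samples of comb $j$ then have a Gaussian sum with mean at least $\ell$ and variance at most $\ell$. For the true residue, the average of $\ell$ readings is thus Gaussian, with mean at least $\rho_1$ and variance at most $1/\ell$. For a wrong residue, the readings involve no comb samples and are iid $\mathcal N(0,1)$.

In either case, the average of the first $i$ batches lies on the wrong side of $\rho_1/2$ with probability at most $e^{-\rho_1^2iw/8}\le\beta^i$. Consequently:

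- the true residue is dropped with probability at most $\beta/(1-\beta)$;
- some wrong residue survives with probability at most $Me^{-\rho_1^2L/8}\le\beta$; and
- the wrong residues use more than $g$ batches in total, beyond their first ones, with probability at most $\beta/(1-\beta)$, by Markov's inequality.

Outside these events, the decoder finds the residue and reads at most $2gw+2L\le q$ samples in all. By (13), the unconditional probability that the matching test fails is at most $\beta$. Adding the five terms gives $\epsilon\le3\beta+2\beta/(1-\beta)\le6\beta$.

**Part (a) for $M<k<16M$.** Use only $M$ bits. The previous case applies, and $16\cdot360<6000$.

**Part (a) for $k\ge16M$.** Choose signs $\sigma[t]$, $-d_m\le t<d_m+q$, such that the $M$ words $(\sigma[t-d'])_{0\le t<q}$, $d'\in\mathcal D$, pairwise differ in at least $q/4$ places. Such signs exist: by the ordering argument above and Hoeffding's inequality, random signs fail with probability at most $M^2e^{-q/8}<1$.

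The encoder sends the index $j\in\{1,\dots,2^k\}$ that maximizes $\min_t\sigma[t]\,x[2Mj+t]$. Put $\mu=\sqrt{k/(16M)}\ge1$. The blocks are disjoint, and in each one the minimum is at least $\mu$ with probability at least $e^{-6M\mu^2}=e^{-3k/8}$. So the chosen block falls short of $\mu$ with probability at most $\exp(-2^ke^{-3k/8})\le e^{-k}$.

The decoder maximizes $\sum_{t=0}^{q-1}\sigma[t-d']\,y[2Mj+t]$ over $d'$. Condition on $d$ and on an $x$ whose chosen block reaches $\mu$. Suppose that a wrong word differs from the true one in $\ell\ge q/4$ places. Half the difference between the true and the wrong score is Gaussian, with mean at least $\rho_1\mu\ell$ and variance at most $\ell$. Hence
$$\epsilon\le e^{-k}+Me^{-\rho_1^2\mu^2q/8}\le2e^{-\rho_1^2kq/(256M)},$$
where we used $\ln M\le\rho_1^2q/360$ and $q\le M$. ∎

## 5. Concluding Remarks

For white Gaussian signals at a fixed finite SNR, the scan performed by the MIE is close to unavoidable. With $O(\log M)$ bits and a fixed error probability, comb encoding shortens it by a factor of order $\log M$. No interactive protocol brings both sensors below order $M/\log^2M$ samples. A one-way scheme whose worst-case exponent over an SNR interval stays bounded away from zero must read a constant fraction of $M$ samples.

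We have not removed the factor $\ln M$ from Theorem 1, and we do not know whether it reflects a real gain from interaction or from exact knowledge of the SNR. The constants have not been optimized. The constant $C_\rho$ diverges as $\rho\to1$, which the noiseless protocol of [7] shows to be necessary.
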